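# On the Computational Cost of Replicability under Mixtures of Subcubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation replicability adds to a learning problem whose marginal distribution has a small decision tree. Kalavasis, Karbasi, Velegkas, and Zhou (2024) obtain replicable learners for depth-$\ell$ decision tree distributions on $d$ bits at cost $d^{O(\ell)}$, by first learning the tree. We show that the cost attributable to replicability is polynomial in the number of leaves, regardless of the depth. More generally, if the marginal is an unknown mixture of $s$ subcubes, then *every* learner can be made replicable, or purely differentially private, with overhead polynomial in $d$ and $s$. The transformation is black-box, uses only random examples, allows arbitrary labels, and preserves properness. It never learns the marginal, a task for which no polynomial-time algorithm is known. Under a cryptographic assumption, polynomial dependence on $s$ is necessary. For hidden Markov marginals we obtain quasi-polynomial overhead.

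## 1 Introduction

A learning algorithm is replicable if a second team, working with the same random seed and its own data, obtains exactly the same model.

**Definition 1.1** (Replicable Algorithm; Impagliazzo et al., 2022). An $n$-sample algorithm $\mathcal B$ is *$\rho$-replicable* if, for every distribution $P$,
$$\Pr_{S,S'\sim P^n,\ \omega}\big[\mathcal B(S;\omega)\ne\mathcal B(S';\omega)\big]\le\rho ,$$
where $S$, $S'$ and the random string $\omega$ are independent.

For hypotheses with short descriptions, this requirement costs only polynomially many samples (Bun et al., 2023). Its cost in time can be much larger. Efficient replicable learners yield efficient approximately differentially private (DP) learners (Ghazi et al., 2021; Bun et al., 2023). Under a cryptographic assumption, some efficiently learnable classes have no efficient DP learner (Bun and Zhandry, 2016). An efficient transformation that applies to every learner must therefore assume something about the data.

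Kalavasis et al. (2024) brought decision tree complexity into this picture. They lift a replicable learner for the uniform distribution to any marginal whose mass function is a decision tree of depth $\ell$. Their algorithm uses $\mathrm{poly}(d)^{O(\ell)}$ samples and time, and it needs conditional samples unless the marginal is monotone.

### 1.1 Our Contributions

The lifting theorem of Kalavasis et al. does two things at once: it changes the marginal, and it maintains replicability. Its bound does not reveal which of the two is expensive. We isolate the second.

> **Q1.** *If a class is efficiently learnable under an unknown marginal with a small decision tree, is it efficiently replicably learnable?*

**Replicability & Decision Tree Size.** The answer is yes, even when "small" refers only to the number of leaves. A distribution with an $s$-leaf tree is a mixture of at most $s$ uniform distributions on subcubes. Our result holds for all such mixtures, including overlapping ones.

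**Theorem 1.2** (Informal, see Theorem 2.1). *Any learner that uses $m$ examples and time $T$ can be transformed into a replicable learner that uses $\mathrm{poly}(d,s,m)$ examples and $\mathrm{poly}(d,s,m,T)$ time. The new learner is essentially as accurate as the old one whenever the marginal is a mixture of $s$ subcubes.*

The original learner may be completely unstable, and it has to succeed only on the distribution at hand. The new learner is replicable under every distribution.

Two natural approaches do not prove this theorem. The first is to learn the marginal, as Kalavasis et al. do. The known algorithms for this take time $d^{\Omega(\log s)}$, and the problem contains junta learning (Chen and Moitra, 2019). The second is to draw shared candidate examples from a fixed reference distribution. For every reference distribution, however, there is a subcube of exponentially small mass.

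**Replicability & Privacy.** The same construction gives pure DP. Hence, on mixtures of polynomially many subcubes, efficient PAC, replicable, pure DP and approximate DP learning coincide (Corollary 2.2). Kalavasis et al. ask whether online learners and pure DP learners can be made replicable efficiently. Both kinds yield PAC learners, so on these marginals both answers are positive.

> **Q2.** *How far can the assumption on the marginal be weakened?*

**Beyond Subcubes.** Under the assumption of Bun and Zhandry, the sample overhead of an efficient transformation must grow polynomially with $s$ (Proposition 2.4). On the positive side, we obtain quasi-polynomial overhead for all hidden Markov sources with polynomially many states (Theorem 3.1).

The polynomial in Theorem 1.2 has a very large constant degree, which we have not tried to reduce.

### 1.2 Related Work

**Efficient Replicability.** Impagliazzo et al. (2022) make statistical query (SQ) algorithms replicable. Noivirt et al. (2026) learn parities replicably under every marginal, using linear algebra specific to that class. Hopkins et al. (2025) give black-box transformations for pointwise and approximate replicability, where the two outputs may differ. For privacy, Block et al. (2024) give general algorithms from an optimization oracle, assuming that the marginal has bounded density with respect to a public distribution. We obtain exact replicability with neither an optimization oracle nor a public distribution.

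**Lifting & Mixtures of Subcubes.** The framework of Kalavasis et al. builds on Blanc et al. (2023). Blanc et al. (2025) lift non-replicable learners in time $d^{O(\ell)}$ without learning the marginal. Our transformation does not change the marginal, and it can be applied after any such lifter. Chen and Moitra (2019) study the problem of learning the mixture itself. See Vardi (2026) for recent evidence that juntas are hard to learn.

**Techniques.** We use the method of conditional expectations and the multi-example statistical queries of Blum et al. (2003) and Feldman and Ghazi (2017). Our gradient bound adapts the entropic proof of Chang's inequality (Impagliazzo et al., 2014). We use the hash family of Datar et al. (2004), following the idea of Nissim and Stemmer (2018) that locality-sensitive hashing can locate a cluster stably. Refining a list of means along directions with large tails is in the spirit of list-decodable mean estimation (Diakonikolas et al., 2018). The new steps are to extract such directions from the learner and to make them replicable.

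### 1.3 Notation

We work over $\{\pm1\}^d$. Norms are Euclidean and logarithms are natural. For $p\in[-1,1]^d$, let $\Pi_p$ be the product distribution with mean $p$. A *mixture of $s$ subcubes* is a distribution
$$\mathcal D=\sum_{v=1}^s w_v\Pi_{\mu_v},\qquad \mu_v\in\{-1,0,1\}^d,$$
where zero weights are allowed. We write $X$ for a draw from $\mathcal D$ and $V$ for its hidden component. A function $G$ on the hypercube is identified with its multilinear extension $G(p)=\mathbb E_{Z\sim\Pi_p}G(Z)$.

A learner $\mathcal A$ takes $m$ labeled examples and a random string $\omega$. On every input it halts in time $T$, with a hypothesis that can be evaluated in time $T$. For a distribution $P$ on $\{\pm1\}^d\times\{0,1\}$, set
$$\mathrm{err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y],\qquad e(\mathcal A,P)=\mathbb E_{S\sim P^m,\,\omega}\,\mathrm{err}_P(\mathcal A(S;\omega)).$$
We describe algorithms with exact real arithmetic and exact continuous random variables. The estimates have inverse-polynomial slack, so polynomial precision suffices.

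## 2 Efficient Replicability and Mixtures of Subcubes

Our transformation replicably produces a training set on which the given learner performs well.

**Theorem 2.1** (From Any Learner to a Replicable Learner). *There is an algorithm that, given $s$, parameters $\alpha,\beta,\rho\in(0,1)$, and black-box access to $\mathcal A$, draws*
$$n=\mathrm{poly}(d,s,m,1/\alpha,1/\rho,\log(1/\beta))$$
*examples from $P$, runs in time $\mathrm{poly}(n,T)$, and outputs a dataset $\widetilde S$ of size $m$ and a string $\omega$. The following hold.*

*(a) The algorithm is $\rho$-replicable under every $P$.*

*(b) If the marginal of $P$ is a mixture of $s$ subcubes, then with probability at least $1-\beta$,*
$$\mathrm{err}_P(\mathcal A(\widetilde S;\omega))\le e(\mathcal A,P)+\alpha .$$

*The same statement holds with $\varepsilon$-DP in place of (a) and $1/\varepsilon$ in place of $1/\rho$.*

**Corollary 2.2.** *Fix a concept class and a family of marginals, each a mixture of $\mathrm{poly}(d)$ subcubes. Over this family, polynomial-time PAC, replicable, pure DP and approximate DP learnability are equivalent. This holds for realizable and agnostic learning, proper or improper.*

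The examples in $\widetilde S$ are fixed one at a time, so that the expected error barely increases when the remaining examples are random. By Markov's inequality, a noticeable fraction of real examples are acceptable at each step, and acceptability can be tested by running $\mathcal A$. The difficulty is that both executions must choose the *same* acceptable example. Their samples may be disjoint, and acceptable examples may be exponentially rare in the cube.

Our main technical result solves this search problem. A *coin* for $G:\{\pm1\}^d\to[0,1]$ returns, on input $x$, a fresh bit with mean $G(x)$. A *batch SQ algorithm* sees the data only through approximate expectations of efficient experiments, each of which may use many samples. Such algorithms can be made replicable or private (Appendix A).

**Theorem 2.3** (Witness Search). *There is an absolute constant $C$ with the following property. Let $\mathcal D$ be an unknown mixture of $s$ subcubes, and suppose $\mathbb E_{\mathcal D}G\ge\gamma$. There is a batch SQ algorithm of cost $\mathrm{poly}(d,s,1/\gamma,\log(1/\beta))$, whose experiments sample from $\mathcal D$ and flip a coin for $G$, that with probability at least $1-\beta$ outputs $z\in\{\pm1\}^d$ with*
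$$G(z)\ge\big(\gamma/(2sd)\big)^{C}.$$

The algorithm keeps a list of $O(sd)$ centers in $[-1,1]^d$, common to both executions. If $G$ has noticeable mean under a product distribution associated with some center, we round that distribution to a point. Otherwise we make progress in three steps.

1. *The function $G$ reveals a direction.* Suppose that $G$ is large at $\mu_v$ and tiny at a center $c$. We differentiate $G$ along the segment from $c$ to a real example. With noticeable probability, this gives a unit vector along which $\mu_v$ is farther from $c$ than sampling noise can explain.

2. *The direction can be made replicable.* That vector depends on one example, and averaging such vectors can destroy the signal. We instead use them to train many independent, non-replicable denoisers. The *average denoiser* maps each subcube into a fixed Euclidean ball of radius $O(\sqrt{\log(2sd/\gamma)})$. Hashing isolates a ball, and the mean of the examples in the bucket gives a direction that queries can estimate.

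3. *The direction improves the list.* We add two centers and decrease the potential $\sum_v\min_c\|\mu_v-c\|^2$, which starts at no more than $sd$.

The centers may remain far from every $\mu_v$. The algorithm learns only as much about $\mathcal D$ as $G$ can detect, which is how it avoids the hardness of learning $\mathcal D$. The proof is in Appendix B.

The dependence on $s$ cannot be made subpolynomial, even in the sample complexity alone.

**Proposition 2.4.** *Suppose that guarantees (a) and (b) of Theorem 2.1 could be achieved with $s^{1/3}\,\mathrm{poly}(d,m,1/\alpha,1/\rho,\log(1/\beta))$ examples, in time polynomial in these parameters and $T$. Then every efficiently PAC learnable class over the hypercube would be efficiently replicably learnable under all marginals.*

That conclusion is false if order-revealing encryption with strongly correct comparison exists. From this primitive, Bun and Zhandry (2016) construct an efficiently PAC learnable class with no efficient approximate DP learner. Theorem 2.1, Corollary 2.2 and Proposition 2.4 are proved in Appendix C.

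## 3 Efficient Replicability and Hidden Markov Sources

An *$s$-state source* generates states $V_0,\dots,V_d\in[s]$ and bits $X_1,\dots,X_d$. Given the past, the law of $(X_j,V_j)$ depends only on $j$ and $V_{j-1}$. These sources include all mixtures of $s$ product distributions.

**Theorem 3.1.** *For $d\ge2$, Theorem 2.1 holds for marginals generated by unknown $s$-state sources, with*
$$n=(2s)^{O(\log^2d)}\,(m/\alpha)^{O(\log d)}\,\mathrm{poly}(1/\rho,\log(1/\beta)).$$

The two halves of an example are independent given the middle state. We may therefore search for a first half that works with many independently drawn second halves, and then search for the second half. The recursion resembles those used in derandomizing small space (Nisan, 1992). The proof is in Appendix D.

## 4 Conclusion

Replicability and pure privacy have polynomial computational cost on decision tree distributions of polynomial size, although we do not know how to learn these distributions efficiently. We leave open whether the overhead is also polynomial for mixtures of arbitrary product distributions and for hidden Markov sources. It would also be valuable to obtain a polynomial of small degree.

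## A Preliminaries

**Definition A.1** (Batch SQ Algorithm). An *experiment* is a randomized procedure that may draw fresh independent examples. A *query* specifies an experiment with output in $[-1,1]$ and a tolerance. Its answer is any number within that tolerance of the expected output. A *batch SQ algorithm* is a randomized algorithm that accesses the data only through queries. It has *cost* at most $Q$ if it takes at most $Q$ steps, each experiment takes at most $Q$ steps, and all tolerances are at least $1/Q$.

Flipping a coin for $G$, drawing $\omega$, calling $\mathcal A$, and evaluating a hypothesis each count as one step. All algorithms are clocked and return a default value on failure. Their cost bounds therefore hold on every distribution.

**Lemma A.2** (cf. Impagliazzo et al., 2022; Blum et al., 2005). *A batch SQ algorithm of cost $Q$ can be simulated $\rho$-replicably with $\mathrm{poly}(Q,1/\rho,\log(1/\beta))$ examples and steps, so that all answers are valid with probability at least $1-\beta$. The same holds for $\varepsilon$-DP, with $1/\varepsilon$ in place of $1/\rho$.*

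*Proof.* For each query, average $N$ runs of the experiment on disjoint fresh blocks of $Q$ examples. Choose $N$ so that the average is within $\zeta=\rho/(4Q^2)$ of its mean, except with probability $\min(\beta,\rho/4)/Q$. Round it to a grid of width $1/Q$ with a fresh, shared, uniform offset. The total error is at most $1/Q$.

If two executions have agreed so far, their next answers differ with probability at most $\rho/(2Q)+2\zeta Q=\rho/Q$. A union bound gives replicability.

For privacy, replace the rounding by Laplace noise of scale $2/(N\varepsilon)$. Each example affects only one average, by at most $2/N$. A polynomial $N$ makes all answers valid with probability $1-\beta$. ∎

**Lemma A.3** (Heavy Values). *Suppose an experiment returns a bit string of fixed length. At cost polynomial in its running time and $1/\tau$, one can list all strings of probability at least $\tau$, while listing none of probability below $\tau/2$.*

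*Proof.* Extend prefixes one bit at a time. Query the probability of each extension with tolerance $\tau/4$, and keep it if the answer is at least $3\tau/4$. At most $2/\tau$ prefixes of each length survive. ∎

## B Proof of Theorem 2.3

Let $r\ge1$ be a parameter, to be fixed in Appendix B.5, and put
$$\eta=2e^{-r^2/2},\qquad M=2sd+1 .$$
By Hoeffding's inequality, $\Pr[|\langle\theta,X-\mu_V\rangle|>r]\le\eta$ for every fixed unit vector $\theta$.

A *list* is a nonempty ordered set $L\subset[-1,1]^d$ of at most $M$ centers. Ties are broken by this order. Let $c_L(x)$ be the center nearest to $x$, and define
$$\Theta(L)=\Big\{\frac{a-b}{\|a-b\|}:a\ne b\in L\Big\},\qquad \Phi(L)=\sum_{v=1}^s\|\mu_v-c_L(\mu_v)\|^2 .$$
Note that $\Phi(\{0\})\le sd$. A pair $(v,x)$ is *$(L,\theta)$-typical* if $|\langle\theta',x-\mu_v\rangle|\le r$ for all $\theta'\in\Theta(L)\cup\{\theta\}$. For a fixed list $L$ and unit vector $\theta$,
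$$\Pr[(V,X)\text{ is not }(L,\theta)\text{-typical}]\le M^2\eta. \tag{1}$$

### B.1 Improving a List

For $c=c_L(x)$, call $a\in L$ *plausible* if
$$\|x-a\|^2\le\|x-c\|^2+2r\|a-c\|.$$
Let $\tilde c_L(x)$ be the plausible center farthest from $c$. The operation $\mathtt{Update}(L,\theta,c,\tilde c)$ adds two centers: the midpoint $(c+\tilde c)/2$, and the projection of $c+7r\theta$ onto $[-1,1]^d$.

**Lemma B.1.** *Let $\theta$ be a unit vector and let $(v,x)$ be $(L,\theta)$-typical. If $\langle\theta,x-c_L(x)\rangle\ge8r$, then $\mathtt{Update}(L,\theta,c_L(x),\tilde c_L(x))$ decreases $\Phi$ by at least $9r^2$.*

*Proof.* Write $\mu=\mu_v$, $c=c_L(x)$, $\tilde c=\tilde c_L(x)$ and $c^*=c_L(\mu)$. Put $\Delta=\|\tilde c-c\|$ and $\Phi_v=\|\mu-c^*\|^2$. For $a,b\in L$, typicality gives
$$\Big|\big(\|\mu-a\|^2-\|\mu-b\|^2\big)-\big(\|x-a\|^2-\|x-b\|^2\big)\Big|=2|\langle a-b,x-\mu\rangle|\le2r\|a-b\|. \tag{2}$$
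Applied to $(c^*,c)$, this shows that $c^*$ is plausible, so $\|c^*-c\|\le\Delta$. Applied to $(c,c^*)$ and to $(\tilde c,c)$, it then gives
$$\|\mu-c\|^2\le\Phi_v+2r\Delta,\qquad \|\mu-\tilde c\|^2\le\|\mu-c\|^2+4r\Delta .$$

If $\Delta\ge20r$, the midpoint satisfies
$$\Big\|\mu-\frac{c+\tilde c}2\Big\|^2=\frac{\|\mu-c\|^2+\|\mu-\tilde c\|^2}2-\frac{\Delta^2}4\le\Phi_v+4r\Delta-\frac{\Delta^2}4\le\Phi_v-20r^2 .$$
Otherwise $\|\mu-c\|^2\le\Phi_v+40r^2$. Since $\langle\theta,\mu-c\rangle\ge7r$,
$$\|\mu-c-7r\theta\|^2\le\|\mu-c\|^2-49r^2\le\Phi_v-9r^2 .$$
Projection onto the cube does not increase the distance to $\mu$. Adding centers does not increase any other term of $\Phi$. ∎

### B.2 Averaging Independent Denoisers

Let $\mathcal U$ be the output distribution of an experiment that returns a unit vector. For $\delta\in(0,1)$, put
$$K=\lceil2d/\delta\rceil,\qquad N=\lceil4sdK/\delta\rceil,\qquad \eta_0(\delta)=\frac{\delta}{4K(N+1)M^2}.$$

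**Lemma B.2.** *Suppose $\eta\le\eta_0(\delta)$. There are points $y_1,\dots,y_s$ and an experiment that outputs $X\sim\mathcal D$ together with $Y\in[-1,1]^d$, such that for an independent $U\sim\mathcal U$,*
$$\Pr\big[\,\|Y-y_V\|\le19r\ \text{ and }\ |\langle U,X-Y\rangle|\le8r\,\big]\ge1-\delta .$$
*The experiment uses $\mathrm{poly}(s,d,1/\delta)$ steps and draws from $\mathcal U$.*

*Proof.* Call $(L,x,u)$ a *violation* if $\langle\theta,x-c_L(x)\rangle\ge8r$ for some $\theta\in\Theta(L)\cup\{\pm u\}$.

**One denoiser.** Start from the list $\{0\}$ and run $N$ rounds. In each round, draw fresh $X\sim\mathcal D$ and $U\sim\mathcal U$. If there is a violation and fewer than $sd$ updates have been made, apply $\mathtt{Update}(L,\theta,c_L(X),\tilde c_L(X))$ with a violating $\theta$. Output the list held at the start of a uniformly random round.

By (1), with probability at least $1-NM^2\eta$, the pair $(V,X)$ is $(L,U)$-typical in every round. In that case Lemma B.1 allows at most $sd/9$ updates. The cap is then never reached, so there are at most $sd/9$ violations. Hence the expected number of violations is at most $sd+N^2M^2\eta$.

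Now take the output list $L$ and fresh $(V,X)$ and $U$. The probability of a violation or of an atypical pair is at most
$$\frac{sd}N+(N+1)M^2\eta\le\frac\delta{2K}.$$
If neither occurs, we claim that
$$|\langle U,X-c_L(X)\rangle|\le8r\qquad\text{and}\qquad\|c_L(X)-c_L(\mu_V)\|\le18r. \tag{3}$$
The first inequality is immediate. For the second, suppose that $c=c_L(X)$ and $c^*=c_L(\mu_V)$ differ, and let $\theta=(c^*-c)/\|c^*-c\|\in\Theta(L)$. Since $\mu_V$ is at least as close to $c^*$ as to $c$,
$$\tfrac12\|c^*-c\|\le\langle\theta,\mu_V-c\rangle\le\langle\theta,X-c\rangle+r\le9r .$$

**The average.** Generate independent lists $L_1,\dots,L_K$ in this way, draw a fresh $X$, and set
$$Y=\frac1K\sum_{i=1}^Kc_{L_i}(X),\qquad y_v=\mathbb E_L\,c_L(\mu_v).$$
With probability at least $1-\delta/2$, (3) holds for all $K$ lists. The lists are independent of each other and of $V$, so
$$\mathbb E\,\Big\|\frac1K\sum_ic_{L_i}(\mu_V)-y_V\Big\|^2\le\frac dK\le\frac\delta2 .$$
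This norm therefore exceeds $r\ge1$ with probability at most $\delta/2$. Averaging (3) over the lists completes the proof. ∎

### B.3 From Random Directions to Replicable Directions

Fix a list $L$ and a center $c\in L$. For a unit vector $u$, define
$$q_c(u)=\Pr\big[c_L(X)=c,\ \langle u,X-c\rangle\ge360r\big].$$
For $\tau\in(0,1)$, set
$$\Lambda=8\sqrt d,\quad k=\Big\lceil\log_8\frac{4s\Lambda}\tau\Big\rceil,\quad \sigma=\frac{\tau2^{-k}}{8s},\quad \delta=\Big(\frac\sigma\Lambda\Big)^2,\quad\kappa=\frac\sigma{\sqrt d}. \tag{4}$$

**Lemma B.3.** *Suppose $\eta\le\eta_0(\delta)$ and $\mathbb E_{U\sim\mathcal U}\,q_c(U)\ge\tau$. There is a batch SQ algorithm that outputs a set of unit vectors which, with probability at least $1-\beta$, contains some $\theta$ with*
$$\Pr\big[c_L(X)=c,\ \langle\theta,X-c\rangle\ge8r\big]\ge\kappa .$$
*Its cost is polynomial in $s,d,1/\tau,\log(1/\beta)$ and the time needed to sample from $\mathcal U$.*

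*Proof.* Let $(X,Y)$ be the experiment of Lemma B.2. With $W=38r$, define the random hash function
$$h(y)=\Big(\Big\lfloor\frac{\langle g_i,y\rangle+o_i}W\Big\rfloor\Big)_{i=1}^k ,$$
where the $g_i$ are standard Gaussian vectors and the $o_i$ are uniform on $[0,W]$, all independent.

**Algorithm.** Draw $\lceil(2/\sigma)\log(1/\beta)\rceil$ hash functions. Discard any for which some $\|g_i\|>2kd/\sigma$. By Markov's inequality this has probability at most $\sigma/2$, and the remaining functions have short values.

For each remaining $h$, apply Lemma A.3 with threshold $\sigma$ to the experiment that returns $h(Y)$ if $c_L(X)=c$, and $\perp$ otherwise. For each listed value other than $\perp$, estimate the mean of $X$ conditioned on that value, to Euclidean error $1$. This takes $d+1$ queries of tolerance $\Theta(\sigma/\sqrt d)$. For each estimate $\hat x\ne c$, output $(\hat x-c)/\|\hat x-c\|$.

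**A distant ball.** For a unit vector $u$, let $\mathcal Z_u$ be the event that $\|Y-y_V\|\le19r$ and $|\langle u,X-Y\rangle|\le8r$. By Lemma B.2 and Markov's inequality, the vectors $u$ with $\Pr[\neg\mathcal Z_u]>\sqrt\delta$ have $\mathcal U$-mass at most $\sqrt\delta\le\tau/4$. For the analysis we may therefore fix $u$ with
$$\Pr[\neg\mathcal Z_u]\le\sqrt\delta\qquad\text{and}\qquad q_c(u)\ge3\tau/4 .$$
Then for some $v$, the event
$$\{V=v,\ c_L(X)=c,\ \langle u,X-c\rangle\ge360r\}\cap\mathcal Z_u$$
has probability at least $\tau/(2s)$. Since this event is nonempty,
$$\langle u,y_v-c\rangle\ge360r-8r-19r=333r. \tag{5}$$
Define the events
$$\mathrm{Near}=\{c_L(X)=c,\ \|Y-y_v\|\le19r\},\qquad\mathrm{Far}=\{\|Y-y_v\|>304r\}.$$
We have shown that $\Pr[\mathrm{Near}]\ge\tau/(2s)$.

**A good bucket.** Two points at distance $\Delta$ agree in one coordinate of $h$ with probability $\mathbb E(1-\Delta|g|/W)_+$, where $g$ is a standard normal variable. This is at least $1-\Delta/W$ and at most $W/(2\Delta)$. In particular, it is at least $1/2$ for $\Delta\le19r$ and at most $1/16$ for $\Delta>304r$.

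Let $\mathcal C_h=\{c_L(X)=c,\ h(Y)=h(y_v)\}$. Then
$$\mathbb E_h\Big[\Pr[\mathcal C_h\cap\mathrm{Near}]-\Lambda\Pr[\mathcal C_h\cap\mathrm{Far}]\Big]\ge\frac\tau{2s}2^{-k}-\Lambda16^{-k}\ge2\sigma .$$
The quantity in brackets is at most $1$, so it is at least $\sigma$ with probability at least $\sigma$ over $h$. With probability at least $1-\beta$, the algorithm draws and keeps such an $h$. For this $h$,
$$\Pr[\mathcal C_h]\ge\sigma,\qquad\Pr[\mathrm{Far}\mid\mathcal C_h]\le\frac1\Lambda,\qquad\Pr[\neg\mathcal Z_u\mid\mathcal C_h]\le\frac{\sqrt\delta}\sigma=\frac1\Lambda .$$
In particular, the value $h(y_v)$ is listed.

**The mean of the bucket.** On $\mathcal Z_u\setminus\mathrm{Far}$, (5) gives $\langle u,X-c\rangle\ge333r-304r-8r=21r$. We always have $\|X-c\|\le2\sqrt d$. Hence $\bar x=\mathbb E[X\mid\mathcal C_h]$ satisfies
$$\|\bar x-c\|\ge\langle u,\bar x-c\rangle\ge21r\Big(1-\frac2\Lambda\Big)-\frac{4\sqrt d}\Lambda\ge15r .$$
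The corresponding output $\theta$ has $\langle\theta,\bar x-c\rangle\ge\|\hat x-c\|-1\ge13r$. Therefore
$$\Pr\big[\langle\theta,X-c\rangle\ge8r\mid\mathcal C_h\big]\ge\frac{5r}{2\sqrt d}\ge\frac1{\sqrt d}.$$
Multiplying by $\Pr[\mathcal C_h]\ge\sigma$ proves the lemma. ∎

### B.4 Extracting Directions from $G$

For a center $c$, let $B=B(c)=\{j:|c_j|>1/2\}$. For $b\in\{\pm1\}^B$ and a vector $p$, let $p^b$ denote $p$ with its coordinates in $B$ replaced by $b$. Put $R=362r$. For $\gamma_0\in(0,1]$, define $\varphi_0$, $\lambda$ and $\xi$ by
$$\sqrt{\log(e/\varphi_0)}=\sqrt{\log(e/\gamma_0)}+12R+1,\qquad\lambda=\frac{\varphi_0}{4d},\qquad\xi=\frac{2^{-8R^2}\varphi_0}{8d}. \tag{6}$$
Thus $\xi\ge\gamma_0^2e^{-O(r^2)}/d$.

The procedure $\mathtt{Dir}(c,X)$ chooses one of the following two vectors with equal probability and normalizes it. If the vector is zero, it returns the first standard basis vector.

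1. The vector equal to $X_j$ on $J'=\{j\in B:X_jc_j<0\}$ and zero elsewhere.
2. An estimate of the following vector $F$. Draw $t$ uniformly from $[0,1)$, let $p=(1-t)\,c^{X_B}+tX$, and set
$$F_j=X_j\big(X_j\,\partial_jG(p)\big)_+\quad(j\notin B),\qquad F_j=0\quad(j\in B).$$

Each $\partial_jG(p)$ is half the difference of the means of $G$ under two explicit product distributions. So $\mathrm{poly}(d/\lambda)$ coin flips estimate $F$ to Euclidean error $\lambda/(4\sqrt d)$ with probability at least $1/2$.

**Lemma B.4.** *Let $\mu\in\{-1,0,1\}^d$ satisfy $G(\mu)\ge\gamma_0$, and let $X\sim\Pi_\mu$. For every $c\in[-1,1]^d$, at least one of the following holds.*

*(A) With probability at least $\xi$, the vector $u=\mathtt{Dir}(c,X)$ satisfies $\langle u,\mu-c\rangle\ge361r$.*

*(B) Some $b\in\{\pm1\}^B$ satisfies $\Pr[X_B=b]\ge\xi$ and $G(c^b)\ge\xi$.*

*Proof.* Let $J=\{j\in B:\mu_jc_j\le0\}$, and first suppose $|J|\ge8R^2$. Each $j\in J$ lies in $J'$ independently with probability at least $1/2$. So $|J'|\ge4R^2$ with probability at least $1/2$. For $j\in J'$ we have $X_j(\mu_j-c_j)\ge|c_j|>1/2$. The first choice of $\mathtt{Dir}$ then gives $\langle u,\mu-c\rangle\ge\sqrt{|J'|}/2\ge R$, and (A) holds.

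Now suppose $|J|<8R^2$. Then $X_B$ is uniform on at most $2^{8R^2}$ values, and one of them, $b$, satisfies $G(\mu^b)\ge\gamma_0$. Condition on $X_B=b$, so that $X\sim\Pi_{\mu^b}$. Define
$$\varphi(t)=G\big((1-t)c^b+t\mu^b\big).$$
If $\varphi(0)\ge\varphi_0$, then (B) holds. We assume $\varphi(0)<\varphi_0$ and prove (A).

**The vector $F$ controls the derivative.** Fix $t<1$. The coordinates of $p$ are independent, so multilinearity gives
$$\varphi(t)=\mathbb E\,G(p),\qquad\varphi'(t)=\sum_{j\notin B}(\mu_j-c_j)\,\mathbb E\,\partial_jG(p).$$
Let $j\notin B$. If $\mu_j=0$, then $X_j$ is a uniform sign independent of $\partial_jG(p)$, so $\mathbb EF_j=\frac12\mathbb E\,\partial_jG(p)$. If $\mu_j=\pm1$, then $\mu_j-c_j$ has sign $X_j$, so $(\mu_j-c_j)F_j=\big((\mu_j-c_j)\partial_jG(p)\big)_+$. Summing over both kinds of coordinates,
$$\varphi'(t)\le2\,\mathbb E\langle F,\mu-c\rangle. \tag{7}$$

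**The vector $F$ is short.** Let $\psi(g)=g\sqrt{\log(e/g)}$, which is concave on $[0,1]$. We claim that
$$\|F\|\le\frac{6\,\psi(G(p))}{\sqrt{1-t}}. \tag{8}$$
Fix $X$ and let $Z\sim\Pi_p$. For $j\notin B$,
$$f_j:=\Pr[Z_j\ne X_j]=\frac{(1-t)(1-X_jc_j)}2\in\Big[\frac{1-t}4,\ \frac34\Big].$$
If $G(p)=0$, then $G$ vanishes on the support of $\Pi_p$ and $F=0$. Otherwise let $Z'$ have mass function $G(z)\Pi_p(z)/G(p)$, and put $f_j'=\Pr[Z'_j\ne X_j]$. Changing $p_j$ to $-X_j$ decreases $G(p)$ by $2(1-f_j)X_j\partial_jG(p)$. Consequently
$$f_j-f_j'=\frac{2f_j(1-f_j)\,X_j\partial_jG(p)}{G(p)} .$$

We use three facts about relative entropy. First, $\mathrm{KL}(Z'\|Z)\le\log(1/G(p))$, because $G\le1$. Second, $\mathrm{KL}(Z'\|Z)\ge\sum_{j\notin B}\mathrm{KL}(f_j'\|f_j)$, because $Z$ has independent coordinates. Third, $\mathrm{KL}(f'\|f)\ge(f-f')^2/(2f)$ whenever $f'\le f$. The third fact applies to every $j$ with $F_j\ne0$, so
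$$\log\frac1{G(p)}\ge\sum_{j\notin B}\frac{2f_j(1-f_j)^2F_j^2}{G(p)^2}\ge\frac{(1-t)\|F\|^2}{32\,G(p)^2}.$$
This proves (8).

**Integration.** Call $(t,X)$ *successful* if $\|F\|\ge\lambda$ and $\langle F,\mu-c\rangle\ge R\|F\|$. Let $\pi(t)$ be the probability of success given $t$. For an unsuccessful pair, $\langle F,\mu-c\rangle\le R\|F\|+2d\lambda$. For every pair, $\langle F,\mu-c\rangle\le d$, because $|\partial_jG|\le1/2$. By (7), (8) and Jensen's inequality,
$$\varphi'(t)\le\frac{12R\,\psi(\varphi(t))}{\sqrt{1-t}}+4d\lambda+2d\,\pi(t).$$

Since $\varphi(0)<\varphi_0<\gamma_0\le\varphi(1)$, there is a last time $t_0$ at which $\varphi(t_0)=\varphi_0$. On $[t_0,1]$ we have $\psi(\varphi)\ge\varphi\ge\varphi_0$. The derivative of $-\sqrt{\log(e/\varphi)}$ is $\varphi'/(2\psi(\varphi))$, so (6) yields
$$12R+1\le\int_{t_0}^1\frac{\varphi'(t)}{2\psi(\varphi(t))}\,dt\le12R+\frac12+\frac d{\varphi_0}\int_0^1\pi(t)\,dt .$$
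Thus $(t,X)$ is successful with probability at least $\varphi_0/(2d)$.

For a successful pair and an accurate estimate of $F$, the output $u$ is within $1/(2\sqrt d)$ of $F/\|F\|$. Then $\langle u,\mu-c\rangle\ge R-1\ge361r$. This outcome requires the second choice of $\mathtt{Dir}$, the event $X_B=b$, success, and an accurate estimate. Its probability is at least
$$\frac12\cdot2^{-8R^2}\cdot\frac{\varphi_0}{2d}\cdot\frac12=\xi .\qquad∎$$

### B.5 The Search Algorithm

**Parameters.** The order of the choices matters. First set $\tau=\gamma/(8sM)$ and define $\sigma,\delta,\kappa$ by (4). None of these depends on $r$. Next let $r$ be the least positive integer such that
$$\eta\le\min\{\eta_0(\delta),\ \kappa/(4M^3),\ \tau\}.$$
Then $r^2=O(\log(2sd/\gamma))$. Finally set $\gamma_0=\gamma/s$, define $\xi$ by (6), and let $\xi'=\gamma_0\xi$. Both $\xi$ and $\xi'$ are at least $(\gamma/(2sd))^{O(1)}$.

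The success probability $\xi'$ of $\mathtt{Dir}$ is much smaller than the noise probability $\eta$. We therefore filter its output before applying Lemma B.3. For $c\in L$, let $\mathcal U_c$ be the output distribution of the following experiment.

> Run $\mathtt{Dir}(c,X)$ on $N'=\lceil2/\xi'\rceil$ fresh samples $X\sim\mathcal D$. For each resulting $u$, use fresh samples to estimate $q_c(u)$ within $\tau$, with failure probability $1/(10N')$. Return the first $u$ whose estimate is at least $3\tau$. If there is none, return the first standard basis vector.

**Algorithm $\mathtt{rWitness}$.** Start with $L=\{0\}$ and repeat the following at most $sd$ times.

1. For each $c\in L$, apply Lemma A.3 to $X_{B(c)}$ with threshold $\xi'$. For each listed $b$, query $G(c^b)$ with tolerance $\xi/4$. If some answer is at least $3\xi/4$, go to Step 4 with $p=c^b$.
2. For each $c\in L$, run Lemma B.3 with $\mathcal U_c$ and failure probability $\beta/(sd)$. Collect all resulting directions.
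3. For each collected $\theta$ and all $c,\tilde c\in L$, query with tolerance $\kappa/(4M)$ the probability of the event
$$\{c_L(X)=c,\ \ \tilde c_L(X)=\tilde c,\ \ \langle\theta,X-c\rangle\ge8r\}. \tag{9}$$
Apply $\mathtt{Update}(L,\theta,c,\tilde c)$ to the triple with the largest answer, and begin the next round.
4. For $j=1,\dots,d$, query $G$ at the two points obtained by setting $p_j=\pm1$, with tolerance $\xi/(8d)$. Keep the point with the larger answer. Return the final vertex.

*Proof of Theorem 2.3.*

**Correctness.** If Step 4 is reached, it starts with $G(p)\ge\xi/2$. By multilinearity, each coordinate loses at most $\xi/(4d)$. The output therefore has $G(z)\ge\xi/4\ge(\gamma/(2sd))^C$. It remains to show that Step 4 is reached.

Since $\sum_vw_vG(\mu_v)\ge\gamma$, some $v$ has both $w_v\ge\gamma_0$ and $G(\mu_v)\ge\gamma_0$. In any round, some $c\in L$ satisfies
$$\Pr[V=v,\ c_L(X)=c]\ge\gamma_0/M=8\tau .$$
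Apply Lemma B.4 to $\mu_v$ and $c$. If (B) holds, the pattern $b$ has probability at least $\xi'$ under $\mathcal D$, and Step 1 passes to Step 4.

Otherwise (A) holds. Each trial inside $\mathcal U_c$ then produces, with probability at least $\xi'$, a vector $u$ with $\langle u,\mu_v-c\rangle\ge361r$. Any such vector has $q_c(u)\ge8\tau-\eta\ge4\tau$. Hence $U\sim\mathcal U_c$ satisfies $q_c(U)\ge2\tau$ with probability at least $1-e^{-2}-1/10>1/2$. So $\mathbb E\,q_c(U)\ge\tau$, and Lemma B.3 applies.

Except with probability $\beta/(sd)$, some event of the form (9) therefore has probability at least $\kappa/M$. The event selected in Step 3 then has probability at least $\kappa/(2M)>M^2\eta$. By (1), it contains an $(L,\theta)$-typical pair. By Lemma B.1, the update decreases $\Phi$ by at least $9$. This can happen at most $sd/9$ times. Thus Step 4 is reached within $sd$ rounds with probability at least $1-\beta$.

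**Cost.** There are at most $sd$ rounds, and the list never has more than $M$ centers. The number of queries, the inverse tolerances, and the running times of the experiments are polynomial in $s,d,1/\tau,1/\xi'$ and $\log(1/\beta)$. ∎

## C Proofs of Theorem 2.1 and Its Consequences

*Proof of Theorem 2.1.* We give a batch SQ algorithm of polynomial cost that satisfies (b). Let $\nu=\alpha/(7(m+1))$ and $\beta'=\beta/(2(m+1))$. By Markov's inequality, every $[0,1]$-valued random variable $Z$ satisfies
$$\Pr[Z\le\mathbb EZ+\nu]\ge\nu/2. \tag{10}$$

For fixed $\omega,z_1,\dots,z_i$, let $e_i$ be the expected error of $\mathcal A$ when its random string is $\omega$, its first $i$ examples are $z_1,\dots,z_i$, and its other examples are drawn from $P$. This is the mean of a $0/1$-valued experiment: complete the sample, run $\mathcal A$, and test the hypothesis on one more example.

**Fixing the random string.** Draw $\lceil(2/\nu)\log(1/\beta')\rceil$ strings. Query $e_0$ for each with tolerance $\nu$, and keep the string with the smallest answer. By (10), we have $e_0\le e(\mathcal A,P)+3\nu$ except with probability $\beta'$.

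**Fixing the $i$-th example.** Write $e_i(x,y)$ for the value of $e_i$ when $z_i=(x,y)$. Its mean over $(x,y)\sim P$ is $e_{i-1}$. Query an estimate $\hat e$ of $e_{i-1}$ with tolerance $\nu$.

Define a coin as follows. On input $x$, estimate $e_i(x,0)$ and $e_i(x,1)$ from $k'$ fresh runs each. Return $1$ if either estimate is at most $\hat e+3\nu$, and $0$ otherwise. Let $G(x)$ be the mean of this coin. Choose $k'=O(\nu^{-2}\log(sd/\nu))$ so that
$$2e^{-2k'\nu^2}<\big(\nu/(8sd)\big)^C.$$
By Hoeffding's inequality:

- If $\min_ye_i(x,y)\le e_{i-1}+\nu$, then $G(x)\ge1/2$.
- If $\min_ye_i(x,y)>e_{i-1}+5\nu$, then $G(x)<(\nu/(8sd))^C$.

The first item and (10) give $\mathbb E_{\mathcal D}G\ge\nu/4$, where $\mathcal D$ is the marginal of $P$. Apply Theorem 2.3 with $\gamma=\nu/4$ and failure probability $\beta'$. By the second item, its output $x$ satisfies $\min_ye_i(x,y)\le e_{i-1}+5\nu$. Query both labels with tolerance $\nu$, and keep the one with the smaller answer. The resulting $z_i=(x,y)$ has $e_i\le e_{i-1}+7\nu$.

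**Correctness.** Let $\widetilde S=(z_1,\dots,z_m)$. With probability at least $1-\beta/2$,
$$\mathrm{err}_P(\mathcal A(\widetilde S;\omega))=e_m\le e(\mathcal A,P)+(7m+3)\nu\le e(\mathcal A,P)+\alpha .$$

**Replicability and Privacy.** Each coin flip uses polynomially many fresh examples, and flips occur only inside experiments. The whole procedure is thus a batch SQ algorithm of cost $\mathrm{poly}(d,s,m,1/\alpha,\log(1/\beta))$ under every $P$. Lemma A.2, with failure probability $\beta/2$, gives both versions of the theorem. ∎

*Proof of Corollary 2.2.* Replicable and private learners are in particular PAC learners. Conversely, a PAC learner with accuracy $\alpha/4$ and failure probability $\alpha/4$ has expected excess error at most $\alpha/2$. Apply Theorem 2.1 with accuracy $\alpha/2$ and output $\mathcal A(\widetilde S;\omega)$. This is an output of $\mathcal A$, so properness is preserved. ∎

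*Proof of Proposition 2.4.* Let $\mathcal A$ be an efficient learner with expected error at most $\alpha$ on every realizable distribution. Under the assumed sample bound, we can choose a polynomially large $s$ with $n^2\le s$. We also take $s$ to be at least a sufficiently large multiple of $(T+\log(1/\beta))/\alpha^2$.

Fix a realizable $P$, and let $P_S$ be the empirical distribution of $S\sim P^s$. It is realizable, and its marginal is a mixture of $s$ points. Run the transformation on $n$ independent draws from $P_S$. With probability at least $1-\beta$, the resulting hypothesis has error at most $2\alpha$ on $P_S$. Since $\mathcal A$ has at most $2^{T+1}$ possible outputs, uniform convergence shows that the error on $P$ is at most $3\alpha$, except with total probability $2\beta$.

The $n$ sampled indices are distinct with probability at least $1/2$. Conditioned on this event, the input has law $P^n$. So the transformation, run directly on $P^n$, achieves error at most $3\alpha$ except with probability $4\beta$. It is replicable by (a). ∎

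## D Proof of Theorem 3.1

For an interval $I\subseteq[d]$, let $\mathcal D_I$ be the law of $X_I$. We give a batch SQ algorithm $\mathtt{Find}(I,G,\gamma)$ that returns $z$ with $G(z)\ge\gamma/4$ whenever $\mathbb E_{\mathcal D_I}G\ge\gamma$. It replaces Theorem 2.3 in the proof of Theorem 2.1.

If $|I|=1$, query both values of $G$ with tolerance $\gamma/4$ and return the point with the larger answer. Otherwise split $I$ into halves $I_1,I_2$, and put $\tau=\gamma/(4s)$.

Given a coin $H$ and a level $t$, let $H^{[t]}$ be the coin that flips $H$ a total of $O(t^{-2}\log(32/\tau))$ times and reports whether the average is at least $3t/4$. Then $H^{[t]}\ge1/2$ wherever $H\ge t$, and $H^{[t]}<\tau/32$ wherever $H<t/2$. Define
$$\widehat G=G^{[\gamma/2]},\qquad H(x)=\mathbb E_{y\sim\mathcal D_{I_2}}\widehat G(x,y).$$
A coin for $H$ uses one sample and one flip of $\widehat G$. The algorithm returns $(x,y)$, where
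$$x=\mathtt{Find}(I_1,H^{[\tau/2]},\gamma/8),\qquad y=\mathtt{Find}(I_2,\widehat G(x,\cdot),\tau/4).$$

**Correctness.** The set $S=\{G\ge\gamma/2\}$ has $\mathcal D_I$-mass at least $\gamma/2$. Conditioning on the middle state gives $\mathcal D_I=\sum_{v\le s}w_v\,P_v\otimes P_v'$. Call a first half $x'$ *bad* if its section $S_{x'}=\{y':(x',y')\in S\}$ has $\mathcal D_{I_2}(S_{x'})<\tau$. Since $w_vP_v'\le\mathcal D_{I_2}$ pointwise,
$$\mathcal D_I\{(x',y')\in S:x'\text{ is bad}\}=\sum_v\mathbb E_{x'\sim P_v}\big[\mathbf 1\{x'\text{ is bad}\}\,w_vP_v'(S_{x'})\big]\le s\tau=\gamma/4 .$$
So the first halves that are not bad have mass at least $\gamma/4$, and they satisfy $H\ge\tau/2$. This verifies the promise of the first call.

By induction, $H^{[\tau/2]}(x)\ge\gamma/32$, and hence $H(x)\ge\tau/4$. This is the promise of the second call. By induction again, $\widehat G(x,y)\ge\tau/16$, and hence $G(x,y)\ge\gamma/4$.

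**Cost.** The recursion has $d$ leaves and depth $\lceil\log_2d\rceil$. Each level divides the parameter $\gamma$ by at most $16s$. A level with parameter $\gamma'$ multiplies the cost of a coin flip by $\mathrm{poly}(s/\gamma')$. The total cost is therefore $(2s)^{O(\log^2d)}\gamma^{-O(\log d)}$. Taking $\gamma=\Theta(\alpha/m)$ as in Appendix C and applying Lemma A.2 proves the theorem. ∎
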